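# Spurious attractors of fixed point iteration in identifying LNL models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wiener–Hammerstein (LNL) system becomes a bilinear model when its front filter and nonlinearity are merged into one function $F$ of an input window and expanded in a dictionary, such as a kernel machine. We ask how nonlinear the system must be for alternating least squares on this model to have no spurious attractor. The input is i.i.d., the back and front filters are FIR of known orders $m,n\ge1$, and the number of data points tends to infinity. One part of $F$ couples the two ends of the window, and $\varepsilon$ denotes the relative size of the rest. We determine the worst-case threshold on $\varepsilon$, over all systems and all dictionaries containing $F$, within a factor polynomial in $m+n$, and within a constant factor when one order is fixed. For $m=n$ it is $(3.2099\ldots)^{-n}n^{O(1)}$, with the base determined by Catalan's constant. With Gaussian input, every front filter and every non-affine square-integrable nonlinearity produce a spurious attractor for some back filter and all sufficiently rich dictionaries.

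**Keywords:** Bilinear models; Wiener–Hammerstein models; Fixed point; Alternating least squares; Kernel machine; Polynomial factors

## 1. Introduction

Many block-oriented systems are linear in each of two groups of parameters. They can be identified by solving for the two groups in turn, a method that goes back to Narendra and Gallman [2]. The method can fail [3], but its normalized form converges for Hammerstein systems under suitable conditions on the input and the initial value [4,5]. Li, Wen and Zhang [1] brought LNL systems into this framework by means of a kernel machine. They stated that, under a full column rank condition, the limiting iteration is a contraction whose only fixed point is the true parameter.

General results on bilinear least squares do not decide when such a conclusion is possible. The sharp guarantees in [6] require a restricted isometry property. This fails for rich dictionaries even with white input, because successive input windows overlap. It is also well known that the linear approximation of an LNL system does not show how the dynamics divide between the two filters [7]. Only the nonlinearity can make that distinction. This suggests a question: *how nonlinear must an LNL system be for the iteration to have no spurious attractor?*

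In this paper, we answer the question for i.i.d. input and FIR filters of known orders $m,n\ge 1$, in the limit of infinitely many data. Let $F$ be the centred output of the nonlinearity as a function of $u_t,\dots,u_{t-n}$. Let $F^\circ$ be its component involving both $u_t$ and $u_{t-n}$, and put $\varepsilon=\|F-F^\circ\|/\|F^\circ\|$. For dictionaries containing $F$, spurious attractors first become possible at

$$\varepsilon^*(m,n)=(m+n)^{O(1)}\exp\Big(-\int_0^m\log\cot\frac{\pi x}{2(m+n)}\,dx\Big).$$

When $k=\min(m,n)$ is fixed, the exact order is $(m+n)^{-k}$. Thus, for comparable orders, an exponentially small linear term in the nonlinearity can create an attractor. We also show that every $F$ with $0<\varepsilon<\infty$ has a spurious attractor for some back filter and all sufficiently rich dictionaries. In particular, the assumptions of [1] do not imply uniqueness of the fixed point, even for white Gaussian input.

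Several tools come from earlier work. Our orthogonal expansion refines Hoeffding's decomposition [8], and $\|F^\circ\|^2$ is a superset importance in the sense of [9]. Grouping terms by time shifts parallels the use of Volterra diagonals in [10]. It leads to an approximate common divisor problem, for which eliminating either factor is standard [11]. The constant in the threshold comes from Boyd's inequality for polynomial factors [12]. To our knowledge, the threshold and the existence of a bad back filter for every such $F$ are new.

Section 2 describes the model and proves two convergence theorems. Section 3 proves the main results. Examples are given in Section 4, and Section 5 concludes.

## 2. Bilinear LNL models and their fixed points

In this section, we express the iteration in terms of polynomials and give conditions for its convergence.

Throughout, $m,n\ge1$, $\nu=m+n$ and $k=\min(m,n)$. The space $\mathcal P_d$ of real polynomials of degree at most $d$ is identified with Euclidean $\mathbb R^{d+1}$. Integrals without limits are over the unit circle with normalized measure, and $\|\cdot\|_\infty$ is the maximum modulus there.

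### 2.1. Bilinear LNL models

Consider the system

$$y_t=\sum_{j=0}^m b_j^*f(h'U_{t-j})+v_t,\qquad U_t=[u_t\ \dots\ u_{t-n}]'. \tag{1}$$

**Assumption 1.** The sequences $u$ and $v$ are i.i.d. and mutually independent. The noise has zero mean, and $v_t$ and $f(h'U_t)$ have finite variance.

Let $\mathcal H$ be the Hilbert space of zero-mean square-integrable functions of $U_0$. Let $F\in\mathcal H$ be $f(h'U_0)$ minus its mean. A *dictionary* is a finite-dimensional subspace $\mathcal K\subset\mathcal H$. If $F=\sum_l a_lG_l$ in a basis of $\mathcal K$, then

$$y_t=\text{const}+b^{*\prime}\Psi^ta+v_t,\qquad \Psi^t_{jl}=G_l(U_{t-j}),$$

which is a bilinear model of the form in [1]. We remove the constant by centring the data. For $b\in\mathcal P_m$ and $G\in\mathcal H$, write $bG=\sum_jb_jG(U_{-j})$.

Choose an orthonormal basis $\chi_0=1,\chi_1,\dots$ for the functions of one input value. A *word* is a tuple of indices $\alpha=(\alpha_0,\dots,\alpha_l)$ with $0\le l\le n$ and $\alpha_0,\alpha_l\neq0$. Put

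$$d_\alpha=n-l,\qquad X_\alpha(t)=\prod_i\chi_{\alpha_i}(u_{t-i}).$$

By independence, these variables are orthonormal over all $\alpha$ and $t$. Each $G\in\mathcal H$ has a unique expansion

$$G(U_t)=\sum_\alpha\sum_{j=0}^{d_\alpha}G_{\alpha,j}X_\alpha(t-j).$$

Define $G_\alpha(z)=\sum_jG_{\alpha,j}z^j\in\mathcal P_{d_\alpha}$. Filtering by $b$ multiplies each $G_\alpha$ by $b(z)$, so

$$\langle bG,\tilde b\tilde G\rangle=\sum_\alpha\langle bG_\alpha,\tilde b\tilde G_\alpha\rangle. \tag{2}$$

Let $G^\circ$ be the part of $G$ carried by the words with $d_\alpha=0$. Equivalently, $G^\circ=(I-E_0)(I-E_n)G$, where $E_j$ integrates out $u_{t-j}$. By (2),

$$\langle bG^\circ,\tilde b\tilde G\rangle=\langle b,\tilde b\rangle\langle G^\circ,\tilde G\rangle. \tag{3}$$

Let $c=c(m,n)\in(0,1]$ be the minimum of $\|bp\|$ over unit vectors $b\in\mathcal P_m$ and $p\in\mathcal P_n$, and let $\sigma=\sqrt{k+1}$. Equation (2) and Young's inequality give

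$$c\|b\|\|G\|\le\|bG\|\le\sigma\|b\|\|G\|. \tag{4}$$

**Assumption 2.** $h_0h_n\ne0$, $b_0^*b_m^*\ne0$ and $F^\circ\ne0$.

We define

$$\varepsilon(F)=\|F-F^\circ\|/\|F^\circ\|. \tag{5}$$

**Remark 1.** Let the input be standard Gaussian, let $\|h\|=1$, and expand $f=\sum_Kf_KH_K$ in orthonormal Hermite polynomials. The Hermite addition formula gives

$$\|F^\circ\|^2=\sum_{K\ge1}\pi_Kf_K^2,\qquad \|F-F^\circ\|^2=\sum_{K\ge1}(1-\pi_K)f_K^2. \tag{6}$$

Here $\pi_K$ is the probability that $K$ independent draws from the distribution $(h_j^2)$ include both $0$ and $n$. If $h_0h_n\neq0$, then $\pi_1=0$, $0<\pi_K<1$ for $K\ge2$, and $\pi_K\to1$. Hence $0<\varepsilon(F)<\infty$ for every non-affine $f$. Small $\varepsilon$ means that high Hermite degrees dominate.

### 2.2. Iterative identification algorithm

As the number $N$ of data points tends to infinity, the least squares cost tends to

$$J(b,G)=\|bG-b^*F\|^2$$

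plus the noise variance. One step of the iteration is

$$G(b)=\arg\min_{G\in\mathcal K}J(b,G),\qquad b^+=\arg\min_{x\in\mathcal P_m}J(x,G(b)). \tag{7}$$

Normalizing the length and sign of $b$ amounts to working in the projective space $\mathbb P^m$. Let $\mathcal F$ be the map induced there by $b\mapsto b^+$, and put $J(b)=J(b,G(b))$. Rescaling $b^*$ or $F$ does not change $\mathcal F$.

By (4), $\mathcal F$ is defined and smooth on the open set where $G(b)\ne0$, that is, where $J(b)<\|b^*F\|^2$. On this set $b^+=b-A^{-1}\nabla J(b)$, where $A$ is the positive definite Hessian of $J(\cdot,G(b))$. The fixed points are therefore the critical points of $J$ in this set, and every other step strictly decreases $J$. At a fixed point the derivative of $b\mapsto b^+$ is

$$I-A^{-1}\nabla^2J(b). \tag{8}$$

The direction $b$ has eigenvalue $1$, and the remaining eigenvalues are those of $D\mathcal F$.

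We make the notion of a spurious attractor precise as follows.

**Definition 1.** A *trap* is a nonempty open set $O\subset\mathbb P^m$ such that $b^*\notin\bar O$, $\mathcal F$ is defined on $\bar O$, and $\mathcal F(\bar O)\subset O$. A system is *trapping* if, in every increasing sequence of dictionaries with union dense in $\mathcal H$, all but finitely many have a trap.

**Remark 2.** For a fixed dictionary, the map $\mathcal F_N$ computed from data is a rational function of $b$ and finitely many sample covariances. By the ergodic theorem, almost surely $\mathcal F_N\to\mathcal F$ in $C^1$ on compact subsets of the domain. Thus a trap of $\mathcal F$ is almost surely a trap of $\mathcal F_N$ for all large $N$.

A *spurious well* of a continuous function on $\mathbb P^m$ is a nonempty compact set $Z\not\ni b^*$ such that the function is constant on $Z$ and strictly larger on the rest of some neighbourhood of $Z$. Such a set exists exactly when, for some open $V$ with $b^*\notin\bar V$, the minimum over $\bar V$ is smaller than the minimum over $\partial V$. Its existence therefore survives small uniform changes of the function and small changes of $b^*$.

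For any nonzero $b^*$ and any square-summable family $q=(q_\alpha)$ with $q_\alpha\in\mathcal P_{d_\alpha}$ and $d_\alpha\ge1$, define

$$J_q(b)=\operatorname{dist}^2(b^*,\mathbb Rb)+\sum_\alpha\operatorname{dist}^2(b^*q_\alpha,\,b\mathcal P_{d_\alpha}). \tag{9}$$

This function is continuous in $(b,b^*,q)$. If $\|F^\circ\|=1$ and $q=(F_\alpha)_{d_\alpha\ge1}$, then (2) gives $J_q(b)=\min_{G\in\mathcal H}J(b,G)$. We call this the *complete cost* of the system.

**Lemma 2.1.** *Every trap contains a local minimizer of $J$, which is a fixed point. If $J$ has a spurious well, there is a trap. If the complete cost has a spurious well, the system is trapping.*

**Proof.** Let $b$ minimize $J$ on $\bar O$. Then $\mathcal F(b)\in O$ also minimizes it there, which proves the first claim.

Let $Z$ be a spurious well. Since $J\le\|b^*F\|^2$ everywhere, $Z$ lies in the domain of $\mathcal F$, and its points are fixed. Take an open $V\supset Z$ whose closure lies in the domain, excludes $b^*$, and satisfies $J>J(Z)$ on $\bar V\setminus Z$. The compact sets $\bar V\cap\{J\le\ell\}$ shrink to $Z$ as $\ell\downarrow J(Z)$. For $\ell$ close to $J(Z)$ they are therefore mapped into $V$. By Sard's theorem we may take $\ell$ to be a regular value. Then $J$ strictly decreases from the level $\ell$, so $V\cap\{J<\ell\}$ is a trap.

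Along an increasing dense sequence of dictionaries, $J$ decreases to the complete cost. The convergence is uniform by Dini's theorem, so a spurious well persists. $\square$

### 2.3. Convergence analysis

Normalize $\|b^*\|=\|F^\circ\|=1$. Write $\varepsilon=\varepsilon(F)$ and $\beta=(1+\sigma^2\varepsilon^2)^{1/2}$. From (3) and (4),

$$\|wF\|\le\beta\|w\|\ \text{ for all }w,\qquad \|wF-bG\|\ge\|w\|\ \text{ if }w\perp b. \tag{10}$$

The second inequality follows by pairing with $wF^\circ$.

**Theorem 2.1.** *Under Assumptions 1 and 2, let $\mathcal K$ be any dictionary containing $F$, and suppose that*

$$\rho:=(k+1)\varepsilon/c\le1/5.$$

*Then no fixed point other than $b^*$ is a local minimizer, and at each such point $D\mathcal F$ has an eigenvalue larger than $1$. In particular, there is no trap. The iteration converges to $b^*$ from every unit vector $b(0)$ with $\langle b(0),b^*\rangle^2>2\rho^2$.*

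**Proof.** Let $b\ne\pm b^*$ be a unit fixed point, and put

$$G=G(b),\quad\lambda=\langle b,b^*\rangle,\quad w=b^*-\lambda b,\quad s=\|w\|,\quad\tilde G=G-\lambda F\in\mathcal K.$$

The residual is $R=b^*F-bG=wF-b\tilde G$. It is orthogonal to $b\mathcal K$ and to $\mathcal P_mG$. By (10),

$$\langle R,wF\rangle=\|R\|^2\ge s^2.$$

By (3),

$$\|b\tilde G\|^2=\langle wF,b\tilde G\rangle=\langle w(F-F^\circ),b\tilde G\rangle.$$

Hence (4) gives $\|\tilde G\|\le\sigma s\varepsilon/c$ and $\|w\tilde G\|\le\rho s^2$. The equation $\langle R,wG\rangle=0$ reads $\lambda\|R\|^2=-\langle R,w\tilde G\rangle$, so $|\lambda|\le\rho s$. Consequently

$$\|wG\|\le(1+\beta)\rho s^2,\qquad J(b)\ge s^2\ge(1+\rho^2)^{-1}.$$

The polynomial $\tau\mapsto J(b+\tau w,\,G+\tau s^2F/2)$ has no linear term. Its quadratic coefficient is

$$\|wG+\tfrac12s^2bF\|^2-s^2\langle R,wF\rangle\le s^4\big[\big((1+\beta)\rho+\tfrac12\beta\big)^2-1\big]<0,$$

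because $\beta\le\sqrt{1+\rho^2}<1.02$. Thus $\nabla^2J(b)$ is negative in the direction $w$. The first assertions follow from (8) and Lemma 2.1.

For the stated initial value, put $\lambda_0=\langle b(0),b^*\rangle$. By (10),

$$J(b(0))\le J(b(0),\lambda_0F)\le(1-\lambda_0^2)(1+\rho^2)<(1+\rho^2)^{-1}.$$

The orbit stays in a compact sublevel set, inside the domain of $\mathcal F$, whose only fixed point is $b^*$. Every accumulation point is fixed, since $J$ strictly decreases elsewhere. $\square$

When $\varepsilon$ is not small, convergence can still be obtained by starting from a cross-correlation estimate of the classical kind [13].

**Theorem 2.2.** *Under Assumptions 1 and 2, let $F\in\mathcal K$. Take $G_0\in\mathcal H$ with $G_0=G_0^\circ$ and $\langle G_0,F\rangle\ne0$. Let $b_j(0)$ be the sample covariance of $y_t$ and $G_0(U_{t-j})$. Almost surely, for all large $N$, the iterates of $\mathcal F_N$ converge geometrically to a point $\hat b_N$, and $\hat b_N\to b^*$ in $\mathbb P^m$.*

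**Proof.** By (3), $b(0)\to\langle G_0,F\rangle b^*$ almost surely. At $b^*$, the quadratic forms of $A/2$ and $\nabla^2J/2$ are $\|wF\|^2$ and $\operatorname{dist}^2(wF,b^*\mathcal K)$. By (10), the ratio of the second to the first is at least $\beta^{-2}$ for $w\perp b^*$, and it never exceeds $1$. The minimax principle and (8) place the spectrum of $D\mathcal F(b^*)$ in $[0,1-\beta^{-2}]$.

In suitable local coordinates, $\mathcal F$ therefore contracts every small ball about $b^*$ into its interior. By Remark 2, so does $\mathcal F_N$ for large $N$. The contraction mapping theorem completes the proof. $\square$

## 3. Spurious attractors in LNL systems

We now show that the condition of Theorem 2.1 has the right size, and that long back filters defeat every $F$ with $\varepsilon(F)>0$.

### 3.1. Main results

Let $\varepsilon^*(m,n)$ be the infimum of $\varepsilon(F)$ over all systems (1), with any input law, that satisfy Assumptions 1 and 2 and have a trap for some dictionary containing $F$. Put

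$$\phi(x)=\log\cot\frac{\pi x}{2\nu},\qquad\Gamma=\Gamma(m,n)=\exp\int_0^m\phi(x)\,dx. \tag{11}$$

**Theorem 3.1.** *For all $m,n\ge1$,*

$$\frac1{5\nu^2\,\Gamma}\le\varepsilon^*(m,n)\le\frac{\nu^7}{\Gamma}. \tag{12}$$

*There is also a constant $C_k$, depending only on $k$, such that*

$$\frac{(2\nu)^{-k}}{5(k+1)}\le\varepsilon^*(m,n)\le C_k\nu^{-k}. \tag{13}$$

*Both upper bounds hold with the infimum restricted to trapping systems with Gaussian input and polynomial $f$.*

**Remark 3.** We have $\Gamma(n,n)=e^{4\mathsf Gn/\pi}=(3.2099\ldots)^n$, where $\mathsf G$ is Catalan's constant. Since $\phi(\nu-x)=-\phi(x)$, $\Gamma$ is symmetric in $m$ and $n$. The bounds $\pi/(4x)\le\cot x\le1/x$ on $(0,\pi/4]$ give

$$\Big(\frac{e\nu}{2k}\Big)^k\le\Gamma\le\Big(\frac{2e\nu}{\pi k}\Big)^k.$$

Using (13) for bounded $k$ and (12) for $k\to\infty$, we obtain $\log(1/\varepsilon^*)\sim\log\Gamma$ whenever $m+n\to\infty$.

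**Theorem 3.2.** *Fix the input law, $h$ and $f$, subject to Assumptions 1 and 2.*

*(a) If $\varepsilon(F)=0$, there is no trap for any back filter or any dictionary containing $F$.*

*(b) If $\varepsilon(F)>0$, then for every sufficiently large $m$ the system is trapping for a nonempty open set of back filters $b^*\in\mathcal P_m$.*

*With Gaussian input, case (b) holds for every non-affine $f$.*

### 3.2. Norms of polynomial factors

The first bound below is a form of Boyd's inequality [12] with prescribed degrees. We include a proof of the form we need.

**Lemma 3.1.** *$c\ge1/(\Gamma\sqrt{\nu+1})$ and $c\ge(2\nu)^{-k}$.*

**Proof.** For the first bound it suffices to prove $\|b\|_\infty\|p\|_\infty\le\Gamma\|bp\|_\infty$. By scaling and continuity, assume that $b,p$ are monic of degrees $m,n$. Let their moduli be largest on the circle at $a,a'$, and let $\zeta_1,\dots,\zeta_\nu$ be the roots of $bp$.

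For complex $X,Y$, the maximum principle bounds $\prod_i|X-Y\zeta_i|$ by $\|bp\|_\infty\max(|X|,|Y|)^\nu$. By Jensen's formula,

$$\sum_i\log|X-Y\zeta_i|\le\log\|bp\|_\infty+\nu\int\log|X-Y\zeta|\,d\zeta.$$

Take $\tau=e^{\phi(m)}$, $X=a+\tau wa'$ and $Y=1+\tau w$, and average over $|w|=1$. With $g(\zeta)=\log\max(|a-\zeta|,\tau|a'-\zeta|)$, Jensen's formula now gives

$$\log\big(\tau^n\|b\|_\infty\|p\|_\infty\big)\le\sum_ig(\zeta_i)\le\log\|bp\|_\infty+\nu\int g.$$

Let $S$ be the part of the circle where the first entry gives the maximum, and let its measure be $x/\nu$. Since $\int\log|a'-\zeta|\,d\zeta=0$,

$$\nu\int g=(\nu-x)\log\tau+\nu\int_S\big(\log|a-\zeta|-\log|a'-\zeta|\big)\,d\zeta.$$

Among sets of this measure, the integral of the first logarithm is largest on the arc centred at $-a$. That of the second is smallest on the arc centred at $a'$. Hence

$$\nu\int g\le(\nu-x)\phi(m)+\int_0^x\phi\le n\log\tau+\log\Gamma,$$

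because $\phi$ is decreasing. This proves the first bound.

For the second, let $r$ be a complex polynomial of degree less than $\nu$. If $|\zeta|\ge1$, then $r$ is a truncation of $-(z-\zeta)r\sum_{j<\nu}\zeta^{-j-1}z^j$, so $|\zeta|\|r\|\le\nu\|(z-\zeta)r\|$. Reversing coefficients treats $|\zeta|<1$. In both cases,

$$\|(z-\zeta)r\|\ge(1+|\zeta|)\|r\|/(2\nu).$$

Apply this successively to the linear factors of whichever of $b,p$ lies in $\mathcal P_k$. The bound follows because a monic polynomial has norm at most $\prod(1+|\zeta|)$ over its roots. $\square$

### 3.3. Construction of spurious wells

A single polynomial $q\in\mathcal P_n$ will be regarded as a family with one member and $d_\alpha=n$.

**Lemma 3.2.** *Suppose that $J_q$ has a spurious well for some nonzero $b^*\in\mathcal P_m$ and $q\in\mathcal P_n$. Then there are trapping systems satisfying Assumptions 1 and 2, with Gaussian input and polynomial $f$, for which $\varepsilon(F)$ is arbitrarily close to $\|q\|$. In particular, $\varepsilon^*\le\|q\|$.*

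**Proof.** After a small perturbation, the end coefficients of $b^*$ and $q$ are nonzero. Take $h=q/\|q\|$ and $f(x)=H_K(x)+\|q\|x$. By (6), as $K\to\infty$ we have $\|F^\circ\|\to1$ and $F-F^\circ\to q'U_0$ in $\mathcal H$. Thus $\varepsilon(F)\to\|q\|$, and the complete cost tends uniformly to $J_q$. Lemma 2.1 shows that the system is trapping for large $K$. A dense sequence of dictionaries can be chosen to contain $F$. $\square$

The first construction uses a second factorization of $b^*q$.

**Lemma 3.3.** *Let $\zeta\in\mathbb R$ and $b^*=\sum_{j=0}^m\zeta^jz^j$. Suppose that $b^*q=bp$, where $b\in\mathcal P_m$, $p,q\in\mathcal P_n$ and $b(\zeta)=0$. Then $\{b\}$ is a spurious well of $J_{\tau q}$ whenever*

$$\tau^2\|b\|^2p(\zeta)^2>\sum_{j=0}^\nu\zeta^{2j}.$$

**Proof.** We have $\langle x,b^*\rangle=x(\zeta)$, so $b\perp b^*$. For $x$ near $b$, let $xp_x$ be the orthogonal projection of $\tau b^*q$ onto $x\mathcal P_n$, and let $r_x=\tau b^*q-xp_x$. Then

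$$J_{\tau q}(x)=\|b^*\|^2-x(\zeta)^2/\|x\|^2+\|r_x\|^2.$$

Since $r_x(\zeta)=-x(\zeta)p_x(\zeta)$, the Cauchy–Schwarz inequality gives

$$x(\zeta)^2p_x(\zeta)^2\le\|r_x\|^2\sum_{j=0}^\nu\zeta^{2j}.$$

Also $p_x\to\tau p$ as $x\to b$. By the hypothesis, there is $\eta>0$ such that $J_{\tau q}(x)\ge J_{\tau q}(b)+\eta\|r_x\|^2$ near $b$. Finally, $r_x=0$ only if $x$ divides $b^*q$, which happens at finitely many points of $\mathbb P^m$. $\square$

The second construction eliminates $b$ instead. For a finite family $q$, let $\mathcal Q=\prod_\alpha\mathcal P_{d_\alpha}$. For $p\in\mathcal Q$ put

$$T(b,\lambda,p)=\|\lambda b-b^*\|^2+\sum_\alpha\|bp_\alpha-b^*q_\alpha\|^2,\qquad I(p)=\min_{b\in\mathcal P_m}T(b,1,p).$$

**Lemma 3.4.** *Let $V\subset\mathcal Q$ be bounded and open, with $q\notin V$. If $I(p^0)<\min_{\partial V}I$ for some $p^0\in V$, then $J_q$ has a spurious well.*

**Proof.** Let $b_p$ attain the minimum defining $I(p)$. For $b\ne0$, let $(\lambda_b,p_b)$ attain $J_q(b)=\min_{\lambda,p}T(b,\lambda,p)$. These minimizers are unique and continuous.

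Let $\ell$ be the minimum of $I$ on $\bar V$, attained on the compact set $Z\subset V$. For $p\in Z$ we have $b_p\ne0$, because the value of $T$ at $b=0$ bounds $I$ everywhere. For $(\lambda,\tilde p)$ near $(1,p)$,

$$T(b_p,\lambda,\tilde p)=T(\lambda b_p,1,\tilde p/\lambda)\ge\ell.$$

By convexity, $(1,p)$ is the minimizer at $b_p$. Thus $J_q=\ell$ on the compact set $Z'=\{b_p:p\in Z\}\subset\mathbb P^m$.

The open set $V'=\{b:\lambda_b\ne0,\ p_b/\lambda_b\in V\}$ contains $Z'$ and excludes $b^*$. On it, $J_q(b)\ge I(p_b/\lambda_b)\ge\ell$. Equality throughout requires $p=p_b/\lambda_b\in Z$ and $\lambda_bb=b_p$. Hence $Z'$ is a spurious well. $\square$

For $|z|=1$, the squared distance from $(1,q(z))$ to the complex line through $(1,p(z))$ is

$$\Delta_z(p)=1+|q(z)|^2-\frac{|1+\langle p(z),q(z)\rangle|^2}{1+|p(z)|^2}. \tag{14}$$

It vanishes exactly when $p(z)=q(z)$, and its lower limit as $|p(z)|\to\infty$ is at least $1$. Minimizing separately at each frequency gives

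$$I(p)\ge\int\Delta_z(p)\,|b^*(z)|^2. \tag{15}$$

Equality holds if $b$ is allowed to range over all $L^2$ functions with real Fourier coefficients.

### 3.4. Proof of Theorem 3.1

Theorem 2.1 gives $\varepsilon^*\ge c/(5(k+1))$. Both lower bounds now follow from Lemma 3.1. We obtain the upper bounds through Lemma 3.2.

**Step 1: the bound (12).** From $\cot x\le1/x$,

$$\int_0^j\phi\le j\log\frac{2e\nu}{\pi j}\qquad(1\le j\le\nu), \tag{16}$$

and the right side is at most $j\log\nu$ for $j\ge2$. Lemma 3.3 with $\zeta=0$, $b=q=z$ and $p=1$ shows that $\varepsilon^*\le1$ always. This settles $n\le2$, where $\Gamma\le\nu^2$.

Let $n\ge3$. Write $m=2l+1+\kappa$ with $\kappa\in\{0,1\}$, and take

$$\zeta=1,\qquad b^*=1+z+\dots+z^m,\qquad q=z^\kappa(z^{n-\kappa}-1).$$

Let $\theta_1\le\theta_2\le\cdots$ be the arguments in $(0,2\pi)$ of the roots of $b^*q$ on the circle, with multiplicity. The number in $(0,\theta]$ is

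$$\Big\lfloor\frac{(m+1)\theta}{2\pi}\Big\rfloor+\Big\lfloor\frac{(n-\kappa)\theta}{2\pi}\Big\rfloor>\frac{\nu\theta}{2\pi}-2.$$

Hence $\theta_j\le2\pi(j+1)/\nu<\pi$ for $j\le l$. As in the extremal examples for Boyd's inequality, we give one factor an arc of roots:

$$b=z^\kappa(z-1)\prod_{j=1}^l(z-e^{i\theta_j})(z-e^{-i\theta_j}),\qquad p=b^*q/b\in\mathcal P_n.$$

Use $\|b\|\ge|b(-1)|/\sqrt{m+1}$, and compute $p(1)$ by differentiating $bp=b^*q$ at $1$. This gives

$$\|b\|\,|p(1)|\ge2(n-\kappa)\sqrt{m+1}\,\prod_{j=1}^l\cot^2(\theta_j/2). \tag{17}$$

Since $2l+4=m+3-\kappa\le\nu$, the logarithm of the product is at least

$$2\sum_{j=1}^l\phi(2j+2)\ge\int_4^{m+3-\kappa}\phi\ge\log\Gamma-\int_0^4\phi-\int_0^{3-\kappa}\phi\ge\log\Gamma-7\log\nu.$$

Here we used the monotonicity and antisymmetry of $\phi$, followed by (16). The factor before the product in (17) is at least $\sqrt{2(\nu+1)}=\|q\|\sqrt{\nu+1}$. Lemmas 3.2 and 3.3 give

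$$\varepsilon^*\le\frac{\|q\|\sqrt{\nu+1}}{\|b\||p(1)|}\le\frac{\nu^7}\Gamma.$$

**Step 2: the bound (13) for fixed $m$.** Fix a nonzero smooth function $\psi\ge0$ with compact support in $(0,1)$. For large $M$, let $s_M\in\mathcal P_M$ have unit norm and coefficients positively proportional to $\psi(j/M)$. Taking finite differences and real parts, respectively, gives

$$\|(1-z)^js_M\|=O_j(M^{-j})\ \ (j\ge0),\qquad|s_M(e^{i\theta})|\ge c_0\sqrt M\ \ (|\theta|\le1/M), \tag{18}$$

with $c_0>0$. Apply Lemma 3.3 with $\zeta=1$, $b=(1-z)^m$, $q=bs_{n-m}$ and $p=b^*s_{n-m}$. Then $\|q\|=O(n^{-m})$, and $|p(1)|$ is at least a constant times $\sqrt n$. A bounded $\tau$ suffices, so $\varepsilon^*=O(n^{-m})$.

**Step 3: the bound (13) for fixed $n$.** Put $s=s_m$ and $\tilde s(z)=s(-z)$. For constants $W,L$ to be chosen, take

$$\eta=Lm^{-n},\qquad q=\eta,\qquad b^*=\tilde s+W\eta s.$$

Let $\Lambda=\{e^{i\theta}:|\theta|\le1/m\}$ and

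$$V=\{p\in\mathcal P_n:\ \max_\Lambda|p|<1,\ \ \eta p(-1)<-1\}.$$

Clearly $q\notin V$. Interpolation at $n+1$ equally spaced points of $\Lambda$ shows that every $p\in\bar V$ has $\|p\|\le Cm^n$ and $|dp/dz|\le Cm$ on $\Lambda$, where $C$ depends only on $n$. In particular, $\eta p$ ranges over a set bounded independently of $m$.

Here $\Delta_z(p)=|p(z)-\eta|^2/(1+|p(z)|^2)\le1+\eta^2$. By (18), the mass of $|s|^2$ outside any fixed neighbourhood of $1$ decays faster than every power of $m$. The same holds for $|\tilde s|^2$ at $-1$. Thus (15) gives

$$I(p)\ge\int\Delta_z(p)|\tilde s|^2+W^2\eta^2\int\Delta_z(p)|s|^2-o(\eta^2).$$

For $p\in\bar V$, we have $|\eta p|\ge1/2$ on a fixed neighbourhood of $-1$. Formula (14) therefore gives, uniformly on $\bar V$,

$$\int\Delta_z(p)|\tilde s|^2=1+\eta^2-\eta^2\Big(1+\frac1{\eta p(-1)}\Big)^2+o(\eta^2).$$

This is always at least $1-o(\eta^2)$. It equals $1+\eta^2+o(\eta^2)$ when $\eta p(-1)=-1$.

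On the rest of $\partial V$ we have $\max_\Lambda|p|=1$. The derivative bound then gives $1/2\le|p|\le1$ on a subarc whose length is a fixed multiple of $1/m$. By (18), $\int\Delta_z(p)|s|^2\ge c_1$ for large $m$, where $c_1>0$ does not depend on $W$ or $L$. With $W=c_1^{-1/2}$ we obtain

$$\min_{\partial V}I\ge1+\eta^2-o(\eta^2).$$

Now put

$$\omega=\Big(\frac{1-z}2\Big)^n,\qquad p^0=\eta-8\omega/\eta,\qquad b^0=W\eta s-\eta^2\tilde s/8.$$

We have $|p^0|\le\eta+4/L$ on $\Lambda$ and $\eta p^0(-1)=\eta^2-8$. So $p^0\in V$ for $L\ge5$ and large $m$. Moreover,

$$\|b^0-b^*\|=1+\eta^2/8,\qquad b^0p^0-\eta b^*=-8W\omega s+\eta(\omega-1-\eta^2/8)\tilde s.$$

By (18), a large fixed $L$ makes $\|8W\omega s\|\le\eta/3$. The last term has norm $o(\eta)$, since $\omega(-1)=1$. Hence

$$I(p^0)\le1+\eta^2/2+o(\eta^2).$$

Lemmas 3.4 and 3.2 give $\varepsilon^*\le Lm^{-n}$ for large $m$.

For each $k$, the finitely many pairs not covered by Steps 2 and 3 satisfy $\varepsilon^*\le1$. This completes the proof. $\square$

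### 3.5. Proof of Theorem 3.2

Part (a) is Theorem 2.1 with $\rho=0$, and the last assertion follows from Remark 1. For (b), we build a well using finitely many frequencies, and then realize their weights by a back filter.

Let $J_q$ be the complete cost. By (9), it depends on $q$ only through the positive semidefinite matrices $\sum_{d_\alpha=j}q_\alpha q_\alpha'$, $1\le j\le n$. Factoring these matrices, we may assume that $q$ is a finite family of nonzero polynomials. It is nonempty because $\varepsilon(F)>0$.

Let $d=\max d_\alpha\ge1$. For $p\in\mathcal Q$, let $\hat p$ be the vector of its $r$ components with $d_\alpha=d$.

**Step 1: a barrier at one frequency.** Let $j_0$ be the order of vanishing of the vector $\hat q$ at $1$, and put $\omega=z^d+(-1)^{j_0}$. The vector $\hat q/\omega$ has even order at $1$, with a real leading coefficient. Also $(z-1)^2=-z|z-1|^2$ on the circle. Write

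$$\hat q(z_0)\,|\omega(z_0)|/\omega(z_0)=a_1+ia_2,\qquad a_1,a_2\in\mathbb R^r.$$

It follows that $|a_2|/|a_1|\to0$ as $z_0\to1$ along the circle, while $a_1$ stays bounded. Fix $z_0$ with $\omega(z_0)\ne0$ and

$$|a_2|^2(1+|a_1|^2)<|a_1|^2. \tag{19}$$

Let $\mathcal L\subset\mathcal Q$ be the affine space of those $p$ that agree with $q$ at the $d$ roots of $\omega$. Its elements have $p_\alpha=q_\alpha$ for $d_\alpha<d$, and $\hat p=\hat q+\omega g$ with $g\in\mathbb R^r$. Use the coordinate $\xi=a_1+|\omega(z_0)|g$, and put $B=1+|q(z_0)|^2-|a_1|^2\ge1$. On $\mathcal L$, formula (14) becomes

$$\Delta_{z_0}=1+|q(z_0)|^2-\Phi(\xi),\qquad\Phi(\xi)=\frac{(B+\xi\cdot a_1)^2+((\xi-a_1)\cdot a_2)^2}{B+|\xi|^2}.$$

The half-space $\Omega=\{B+\xi\cdot a_1<0\}$ excludes $q$, whose coordinate is $a_1$. On $\partial\Omega$ we have $\Phi\le|a_2|^2(1+|a_1|^2)$, because $|\xi-a_1|^2\le(1+|\xi|^2)(1+|a_1|^2)$. On the other hand, $\liminf_{\tau\to\infty}\Phi(-\tau a_1)\ge|a_1|^2$. By (19), some $p^0\in\Omega$ satisfies

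$$\Delta_{z_0}(p^0)<\ell:=\inf_{\partial\Omega}\Delta_{z_0}.$$

**Step 2: confinement.** The continuous function $z\mapsto\Delta_z(p^0)$ vanishes at the roots of $\omega$. We can therefore choose $z_1$ on the circle, near a root but with $\omega(z_1)\ne0$, such that

$$\Theta=\Delta_{z_0}+2\ell\Delta_{z_1}$$

satisfies $\Theta(p^0)<\ell$. As $p\to\infty$ in $\mathcal L$, $|p(z_1)|\to\infty$, so eventually $\Theta(p)\ge\ell$. Let $V_0\ni p^0$ be the intersection of $\Omega$ with a large open ball. Then $\Theta\ge\ell$ on the boundary of $V_0$ relative to $\mathcal L$.

Let $V\subset\mathcal Q$ be the sum of $V_0$ and the open unit ball in the directions orthogonal to $\mathcal L$. Then $q\notin V$. The function $\Pi=\sum_{\omega(z)=0}\Delta_z$ is nonnegative and vanishes exactly on $\mathcal L$. By compactness,

$$\liminf_{W\to\infty}\ \min_{\partial V}(\Theta+W\Pi)\ge\ell,$$

whereas the value at $p^0$ remains $\Theta(p^0)<\ell$. Fixing a large $W$ gives a finite positive atomic measure $\mu$ on the circle such that

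$$\int\Delta_z(p^0)\,d\mu<\min_{p\in\partial V}\int\Delta_z(p)\,d\mu. \tag{20}$$

Since $\Delta_{\bar z}=\Delta_z$, we may take $\mu$ invariant under conjugation.

**Step 3: the back filter.** The Fejér means of $\mu$ are nonnegative even trigonometric polynomials converging weakly to $\mu$. By the Fejér–Riesz theorem, each equals $|s|^2$ for a real polynomial $s$. Since $\Delta_z(p)$ is jointly continuous and $\bar V$ is compact, (20) holds with some such density $|s|^2$ in place of $\mu$.

For large $m$, take $b^*=z^{\lfloor m/2\rfloor}s\in\mathcal P_m$. The spaces $z^{-\lfloor m/2\rfloor}\mathcal P_m$ increase with $m$, and their union is dense among the $L^2$ functions with real Fourier coefficients. By the equality case of (15),

$$I(p)\downarrow\int\Delta_z(p)|s|^2.$$

Dini's theorem makes this convergence uniform on $\bar V$. Lemma 3.4 therefore gives a spurious well for every large $m$. The well persists for all nearby back filters, including an open set with nonzero end coefficients. By Lemma 2.1, these systems are trapping. $\square$

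**Remark 4.** Traps are compatible with the rank condition of [1]. Take a trapping system with Gaussian input and polynomial $f$. Let $\mathcal K$ be spanned by $F$ and the centred kernels $\exp(-|U-c_l|^2)$, $l\le L$, where $(c_l)$ is a dense sequence of distinct points. These dictionaries have dense union, so they have traps for large $L$.

Suppose that $G\in\mathcal K$ has $G^\circ=0$. Then its mixed derivative in the first and last variables vanishes. That derivative of $F$ is a nonzero polynomial, while those of the kernels decay, so the coefficient of $F$ is zero. Taking Fourier transforms of the kernel combination then gives $G=0$. By (3), the shifts of a basis of $\mathcal K$ are linearly independent. The regression matrix, including its constant column, therefore has full column rank almost surely for large $N$. Nevertheless, $\mathcal F$ has a fixed point other than $b^*$.

## 4. Examples

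In both examples the input takes the values $\pm1$ with equal probability, and

$$h'U_t=u_{t-n}-u_t,\qquad f(x)=\tfrac12x^2+\tau x,\qquad b^*=1+z+\dots+z^m.$$

The dictionary consists of all centred polynomials of degree at most two in $U_t$. Here $F=-u_tu_{t-n}+\tau(u_{t-n}-u_t)$, and (2) shows that $J=J_{\tau q}$ exactly, with $q=z^n-1$.

**Example 1.** For $m=n=1$ and $b=z-r$,

$$J=(1+r)^2\Big[\frac1{1+r^2}+\frac{\tau^2(1-r)^2}{1+r^2+r^4}\Big]=2+\Big(\frac{4\tau^2}3-\frac12\Big)(r-1)^2+O(|r-1|^3).$$

The wrong filter $z-1$ is attracting for $\tau^2>3/8$ and repelling for $0<\tau^2<3/8$. The condition of Lemma 3.3 is $8\tau^2>3$, so its constant is exact here.

**Example 2.** Let $m=n=15$. If $\tau=0$, then $G(b)$ is a multiple of $F$. The iteration reaches $b^*$ in one step from every initial value not orthogonal to $b^*$.

Now take $\tau=10^{-6}$. Let $b$ be the monic polynomial with roots

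$$1,\qquad e^{\pm2\pi ij/16}\ (1\le j\le4),\qquad e^{\pm2\pi ij/15}\ (1\le j\le3).$$

The product in (17) exceeds $6.9\times10^4$, so $\tau\|b\||p(1)|>8>\sqrt{31}$. By Lemmas 3.3 and 2.1, there is a trap around $b$, which is orthogonal to the true filter. Theorem 2.2 with $G_0=u_tu_{t-15}$ gives an initial value that avoids this trap for large $N$.

## 5. Conclusion

For FIR LNL systems of known orders with i.i.d. input, the worst-case threshold for spurious attractors is governed by how small a product of two polynomials can be. We have determined it within a polynomial factor for all orders, and within a constant factor when one order is fixed. With Gaussian input and rich dictionaries, no front filter of order $n\ge1$ and no non-affine nonlinearity is free of traps for all back filters. When the dictionary contains $F$, the initial value of Theorem 2.2 restores convergence.

These results concern the existence of traps. Near the threshold the traps may be very small, and we have not estimated the probability that a random initial value reaches one. The exact polynomial factor in (12) also remains open.
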